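\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\Blk}{\mathrm{Blkdiag}}

\begin{document}

\title{A direct stability proof for event-triggered control of linear
parameter-varying systems from data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered controllers for affine linear parameter-varying (LPV)
systems can be computed from data with bounded noise by semidefinite
programming. In this paper, we give a short proof of the stability
theorem of Ma, Zhang, Liu, Hu, and Shi for this design. First, we
evaluate their synthesis inequality, assumed feasible, at one vector.
This yields the Lyapunov inequality without Schur complements,
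Petersen's lemma, or a rank condition. Then, we deduce exponential
input-to-state stability of the event-triggered loop, with twice the
original decay exponent and no offset. As in the original proof, the
input is the disturbance plus a sampling-induced term. We show by a
scalar example that, under the original hypotheses, global practical
stability can fail when the disturbance alone is the input. Finally, we
obtain that stronger property from a bound on the triggering weights and
a noise margin in the trigger, provided the data matrix has full row
rank.
\end{abstract}

\section{Introduction}

Many nonlinear plants are modeled as linear systems whose matrices depend
on a measured scheduling signal. When these matrices are unknown and
communication is costly, both the feedback gain and the transmission rule
have to be designed from data. Ma \emph{et al.}~\cite{Ma} proposed such a
design. Their main result, \cite[Thm.~3]{Ma} together with its finitely
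checkable form \cite[Thm.~4]{Ma}, asserts practical exponential
input-to-state stability (ISS) of the event-triggered loop. Our purpose
is to prove it with as little machinery as possible.

\subsection{Related Literature}

The description of a closed loop by data matrices is due to De Persis and
Tesi \cite{DT}, and the LPV version used here is due to Verhoek, T\'oth,
and Abbas \cite{VTA}. Noise in the data is usually eliminated by
Petersen's lemma \cite{BDT} or the matrix S-lemma \cite{WCM}, and
dependence on the scheduling signal by the full-block S-procedure
\cite{Sch}. Event-triggered control commonly treats the sampling error as
an input whose size is limited by the trigger \cite{Tab}. A data-based
theory of this kind for continuous-time linear systems is given in
\cite{DPT}.

The proof in \cite{Ma}, which is the only one we know, combines these
tools. It starts from a rank lemma based on \cite{CWD}. The synthesis
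inequality is then treated by two Schur complements, Petersen's lemma,
and the full-block S-procedure. A second matrix inequality, for the
trigger, requires another Schur complement and a second use of both
results.

Our argument borrows several known ideas. Testing a quadratic form on the
current and next states jointly is in the spirit of \cite{OS}. That a
feasible data-based design needs no separate rank assumption was observed
in \cite{WETC}; see also \cite{DPT}. The proof of Theorem~\ref{t2} is the
elementary direction of the S-procedure of \cite{Sch}, written out, and
Theorem~\ref{t4} adapts the threshold argument of \cite{Tab,DPT}. None of
these results is invoked in the proofs.

\subsection{Technical Contributions}

The following results hold under the noise bound of \cite{Ma}, whenever
its synthesis conditions are feasible.

\noindent$\bullet$ One scalar identity, \eqref{key}, gives the stability
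estimate of \cite[Thms.~3 and 4]{Ma} in a sharper form. The excitation
hypothesis and the matrix inequality for the trigger are not needed.

\noindent$\bullet$ The input in this estimate includes the
sampling-induced term, both here and in \cite{Ma}. We show that it cannot
be dropped: all hypotheses of \cite[Thms.~3 and 4]{Ma} can hold while an
undisturbed trajectory diverges.

\noindent$\bullet$ With a bound on the triggering weights, full-rank
data, and a noise margin in the trigger, the same identity gives global
practical ISS with respect to the plant disturbance alone.

\subsection{Outline of This Paper}

Section~\ref{s2} recalls the design. The proof of the main theorem
consists of Theorems~\ref{t1}--\ref{t3} in Section~\ref{s3}, and the
strengthened trigger follows them. Section~\ref{s4} contains the
counterexample, and Section~\ref{s5} concludes.

\subsection{Notations}

$\Col$ stacks its arguments, $\Blk$ places them on a block diagonal, and
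$G^\dagger$ is the pseudoinverse of $G$. Norms are Euclidean or spectral,
and $\|w\|_{[0,k-1]}=\max_{0\le s<k}\|w_s\|$. We set
$L_q(p)=\Col(I_q,p\otimes I_q)$. The symbol $\star$ marks blocks
determined by symmetry.

\section{Problem Formulation}\label{s2}

\subsection{System Description}

Consider the plant
\begin{equation}\label{plant}
x_{k+1}=A(p_k)x_k+B(p_k)u_k+\omega_k,
\end{equation}
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $p_k$ lies in a
polytope $\mathbb P\subset\mathbb R^\ell$. The affine maps
$A(p)=\mathcal AL_n(p)$ and $B(p)=\mathcal BL_m(p)$ are unknown. An
experiment of length $T$ defines matrices $G$, $X_+$, and $W$ with
respective columns $\Col(L_n(p_j)x_j,L_m(p_j)u_j)$, $x_{j+1}$, and
$\omega_j$, for $0\le j<T$. Hence
\begin{equation}\label{data}
X_+-W=[\mathcal A,\mathcal B]\,G.
\end{equation}

\begin{assumption}\label{a1}
$WW^\top\preceq\Delta\Delta^\top$ for a known matrix $\Delta$.
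\end{assumption}

In \cite{Ma}, $\|\omega_j\|\le\delta$ and $\Delta=\sqrt T\delta I_n$.

\begin{definition}
A system is \emph{practically exponentially ISS with input $w$} if there
are $\alpha_1,\alpha_2>0$, $c\ge0$, and a $\mathcal K$-function $\gamma$
such that all solutions, for all scheduling sequences in $\mathbb P$,
satisfy
\[
\|x_k\|\le\alpha_1e^{-\alpha_2k}\|x_0\|+\gamma(\|w\|_{[0,k-1]})+c.
\]
It is \emph{exponentially ISS with input $w$} if $c=0$ is possible.
\end{definition}

\subsection{Design Conditions}

Fix $\varepsilon>0$, $\sigma>1$, and $\beta\in(0,1)$; the scalars
$\varepsilon,\beta$ are called $\varepsilon_1,\beta_1$ in \cite{Ma}. The
design seeks $P\succ0$, $Z_0$, $\bar Z$, and $\mathcal F$ with
\begin{equation}\label{eq}
G\mathcal F=\begin{bmatrix}
P&0&0\\ 0&I_\ell\otimes P&0\\ Z_0&\bar Z&0\\
0&I_\ell\otimes Z_0&I_\ell\otimes\bar Z\end{bmatrix}.
\end{equation}
These matrices define
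\begin{align*}
F(p)&=\mathcal F\,\Col(I_n,\;p\otimes I_n,\;p\otimes p\otimes I_n),\\
K(p)&=[Z_0,\bar Z]L_n(p)P^{-1},\\
A_K(p)&=A(p)+B(p)K(p),
\end{align*}
and, with $F=F(p)$, the synthesis matrix \cite[Eq.~(16)]{Ma}
\[
\Lambda(p)=\begin{bmatrix}
P&0&F^\top X_+^\top&P&F^\top\\
0&\sigma P&P&0&0\\
X_+F&P&P-\varepsilon\Delta\Delta^\top&0&0\\
P&0&0&\beta^{-1}P&0\\
F&0&0&0&\varepsilon I_T\end{bmatrix}.
\]
We write $V(x)=x^\top P^{-1}x$ and
$\mathcal R=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}$.

The input is updated at instants $0=\hat k_0<\hat k_1<\cdots$, and
$u_k=K(p_{\hat k_i})x_{\hat k_i}$ for $\hat k_i\le k<\hat k_{i+1}$. Let
\begin{align*}
\xi_k&=u_k-K(p_k)x_k,& h_k&=G^\dagger\Col(0,L_m(p_k)\xi_k),\\
\nu_k&=X_+h_k,&\tilde\omega_k&=\omega_k+B(p_k)\xi_k-\nu_k.
\end{align*}
Thus $\nu_k$ is the least-squares estimate of $B(p_k)\xi_k$ used in
\cite{Ma}, and the closed loop is
\begin{equation}\label{loop}
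x_{k+1}=A_K(p_k)x_k+\zeta_k,\qquad \zeta_k=\nu_k+\tilde\omega_k.
\end{equation}
Given $\Psi_1,\Psi_2\succ0$ and $v>0$, the instant $\hat k_{i+1}$ is the
first $k>\hat k_i$ at which
\begin{equation}\label{trig}
\nu_k^\top\Psi_1\nu_k\ge x_k^\top\Psi_2x_k+v.
\end{equation}
The test is evaluated with the held input. After an update, $\xi_k$,
$h_k$, and $\nu_k$ vanish. The weights in \cite[Thm.~3]{Ma} satisfy, for
some $\mu,\varepsilon_2>0$ and all $p\in\mathbb P$,
\begin{equation}\label{Om}
\Omega(p)=\begin{bmatrix}
\Omega_{11}&\star&\star\\ \mu X_+F(p)&\Omega_{22}&\star\\
F(p)&0&-\varepsilon_2I_T\end{bmatrix}\prec0,
\end{equation}
where $\Omega_{11}=P\Psi_2P-\frac{\mu\beta}2P$ and
$\Omega_{22}=\varepsilon_2\mu^2\Delta\Delta^\top-P\Psi_1P$. The proof of
that theorem concludes with the estimate
\begin{equation}\label{goal}
\|x_k\|\le\mathcal Re^{-\beta k/4}\|x_0\|
+\gamma(\|\zeta\|_{[0,k-1]})+c_0v
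\end{equation}
for a $\mathcal K$-function $\gamma$ and a constant $c_0>0$. We address
two problems.

\noindent\textbf{Problem 1.} How can \eqref{goal} be read off directly
from the design conditions?

\noindent\textbf{Problem 2.} When can the input $\zeta$ be replaced by
the plant disturbance $\omega$?

\section{Direct Verification of Event-Triggered LPV Controllers}
\label{s3}

\subsection{Closed-Loop Stability Verification}

\begin{theorem}\label{t1}
Suppose that Assumption~\ref{a1} and \eqref{eq} hold, and that
$\Lambda(p)\succeq0$ on $\mathbb P$. Then, for all $p\in\mathbb P$ and
$x,d\in\mathbb R^n$,
\begin{equation}\label{diss}
V(A_K(p)x+d)\le(1-\beta)V(x)+\sigma V(d).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $x^+=A_K(p)x+d$, $y=P^{-1}x$, $z=P^{-1}x^+$, and $g=F(p)y$.
Multiplying \eqref{eq} by $\Col(y,p\otimes y,p\otimes p\otimes y)$ gives
$Gg=\Col(L_n(p)x,L_m(p)K(p)x)$. By \eqref{data},
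\begin{equation}\label{next}
x^+=X_+g-Wg+d.
\end{equation}
Evaluate $\Lambda(p)$ at
\[
\eta=\Col\big(y,\;P^{-1}d,\;-z,\;-\beta y,\;W^\top z\big).
\]
The diagonal blocks contribute
\[
(1+\beta)V(x)+\sigma V(d)+V(x^+)
-\varepsilon z^\top(\Delta\Delta^\top-WW^\top)z.
\]
The off-diagonal blocks contribute
$-2\beta V(x)-2z^\top(X_+g-Wg+d)$, which is $-2\beta V(x)-2V(x^+)$ by
\eqref{next}. Therefore
\begin{multline}\label{key}
(1-\beta)V(x)+\sigma V(d)-V(x^+)\\
=\eta^\top\Lambda(p)\eta
+\varepsilon z^\top(\Delta\Delta^\top-WW^\top)z,
\end{multline}
and both terms on the right are nonnegative.
\end{IEEEproof}

\begin{remark}
The vector $\eta$ may contain the unknown $W$, because $\Lambda(p)$ is
nonnegative on every vector. The choice $W^\top z$ supplies exactly the
noise term in \eqref{next}, so no cross term has to be estimated.
Identity \eqref{key} uses only \eqref{next}. It thus applies to the
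data-based loop for every $W$ obeying Assumption~\ref{a1}, whether or not
that $W$ occurred in the experiment.
\end{remark}

\subsection{Data-Based Control Synthesis}

The finite conditions of \cite[Eqs.~(23), (25), (26)]{Ma} are as follows.
Let $F_Q$ satisfy $F(p)=L_T(p)^\top F_QL_n(p)$. Form $\Phi$ from
$\Lambda(p)$ by replacing $F$ with $F_Q$, the block $X_+F$ with
$(I_{1+\ell}\otimes X_+)F_Q$, and their transposes accordingly. Each
constant block $N$ is replaced with $\Blk(N,0)$, which has $1+\ell$ times
as many rows and columns. With $q$ running through the block sizes
$n,n,n,n,T$, set
\begin{align*}
\Upsilon(p)&=\Blk_q\big(\mathrm{Diag}(p)\otimes I_q\big),\\
M_{12}&=\Blk_q(\mathbf 1_\ell\otimes I_q),\\
M_{21}&=\Blk_q\big(\Col(0_{q\times\ell q},I_{\ell q})\big),\\
M_{22}&=\Blk_q\big(\Col(I_q,0_{\ell q\times q})\big).
\end{align*}
For a symmetric multiplier $\Xi$ with lower right block $\Xi_{22}$, let
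$S(p)=\Col(I,\Upsilon(p))^\top\Xi\,\Col(I,\Upsilon(p))$. The conditions
are
\begin{subequations}\label{mult}
\begin{gather}
\begin{bmatrix}0&M_{12}\\I&0\end{bmatrix}^{\!\top}\!\Xi
\begin{bmatrix}0&M_{12}\\I&0\end{bmatrix}
\prec\begin{bmatrix}M_{21}^\top\\M_{22}^\top\end{bmatrix}
\Phi\,[M_{21},M_{22}],\label{multa}\\
\Xi_{22}\prec0,\qquad S(p)\succeq0\text{ at the vertices of }\mathbb P.
\label{multb}
\end{gather}
\end{subequations}

\begin{theorem}\label{t2}
If \eqref{mult} holds, then $\Lambda(p)\succ0$ on $\mathbb P$.
\end{theorem}
\begin{IEEEproof}
Since $\Upsilon$ is linear and $\Xi_{22}\prec0$, the map $S$ is concave,
so $S\succeq0$ on all of $\mathbb P$. Multiply \eqref{multa} on the right
by the injective matrix $J=\Col(\Upsilon(p)M_{12},I)$ and on the left by
$J^\top$. The left side becomes $M_{12}^\top S(p)M_{12}\succeq0$. The
right side becomes $\Lambda(p)$, because
$[M_{21},M_{22}]J=\Blk_q(L_q(p))$ and
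$L_n(p)^\top(I_{1+\ell}\otimes X_+)=X_+L_T(p)^\top$.
\end{IEEEproof}

\subsection{Event-Triggered Communication Scheme}

We can now prove the main theorem.

\begin{theorem}\label{t3}
Suppose that Assumption~\ref{a1} and \eqref{eq} hold, together with
either \eqref{mult} or $\Lambda(p)\succeq0$ on $\mathbb P$. Then, for any
update instants, in particular those generated by \eqref{trig}, system
\eqref{loop} is exponentially ISS with input $\zeta$, and
\begin{equation}\label{main}
\|x_k\|\le\mathcal R(1-\beta)^{k/2}\|x_0\|
+\mathcal R\sqrt{\sigma/\beta}\;\|\zeta\|_{[0,k-1]}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Theorems~\ref{t1} and \ref{t2},
$V(x_{k+1})\le(1-\beta)V(x_k)+\sigma V(\zeta_k)$. Summing a geometric
series gives
\[
V(x_k)\le(1-\beta)^kV(x_0)+\frac\sigma\beta\max_{s<k}V(\zeta_s).
\]
Use $\|x\|^2/\lambda_{\max}(P)\le V(x)\le\|x\|^2/\lambda_{\min}(P)$ and
take square roots.
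\end{IEEEproof}

Since $(1-\beta)^{k/2}\le e^{-\beta k/2}$, estimate \eqref{main} implies
\eqref{goal} with a linear $\gamma$, twice the exponent, and no offset.
(The explicit formula printed for $\gamma$ in \cite{Ma} omits a square
root.) Our hypotheses are among those of \cite[Thms.~3 and 4]{Ma}, so
Problem~1 is solved.

Updating at every instant gives $\zeta=\omega$ and recovers
\cite[Thms.~1 and 2]{Ma}. The first of these is phrased through gains
$K_{d0},\bar K_d$ and a matrix $\mathcal V$. It corresponds to
$\mathcal F=\mathcal V(I_{1+\ell+\ell^2}\otimes P)$, $Z_0=K_{d0}P$, and
$\bar Z=\bar K_d(I_\ell\otimes P)$.

\begin{remark}\label{r2}
The definition of ISS in \cite{Ma} is written with input $\omega$,
whereas \eqref{goal} has input $\zeta$. Suppose, as in
\cite[Rem.~6]{Ma}, that $\|x_k\|\le\bar x$ is known in advance, and let
$\bar B,\bar K$ bound $\|B(p)\|,\|K(p)\|$ on $\mathbb P$. Then
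$\|\zeta_k\|\le\|\omega_k\|+2\bar B\bar K\bar x$, and \eqref{main} is a
practical ISS estimate with input $\omega$ for such solutions. Without
the a priori bound, the assertion with input $\omega$ or $\tilde\omega$
is false; see Example~\ref{ex1}.
\end{remark}

The difficulty is that \eqref{Om} allows $\Psi_1$ to be too small for the
trigger to restrain $\nu_k$. The next result, which is not needed for
Theorem~\ref{t3}, answers Problem~2.

\begin{theorem}\label{t4}
Let the hypotheses of Theorem~\ref{t3} hold, and suppose that, for some
$\mu>0$,
\begin{equation}\label{wts}
\Psi_1\succeq\mu\sigma P^{-1},\qquad
\Psi_2\preceq\tfrac{\mu\beta}2P^{-1}.
\end{equation}
With $\kappa=\sqrt{1-\beta/2}$, the estimate
\begin{equation}\label{strong}
\|x_k\|\le\mathcal R\kappa^k\|x_0\|
+\frac{\mathcal R\|w\|_{[0,k-1]}+\sqrt{\lambda_{\max}(P)v/\mu}}{1-\kappa}
\end{equation}
holds for all solutions of \eqref{loop} in each of the following cases.

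\noindent(a) The trigger is \eqref{trig}, and $w=\tilde\omega$.

\noindent(b) $G$ has full row rank, the left side of \eqref{trig} is
replaced by
$\big(\|\Psi_1^{1/2}\nu_k\|+\|\Psi_1^{1/2}\Delta\|\,\|h_k\|\big)^2$, and
$w=\omega$.
\end{theorem}
\begin{IEEEproof}
Put $d_k=\zeta_k-w_k$. In case (a), $d_k=\nu_k$. In case (b),
$Gh_k=\Col(0,L_m(p_k)\xi_k)$, so \eqref{data} gives
$d_k=B(p_k)\xi_k=\nu_k-Wh_k$. Also
$\|\Psi_1^{1/2}W\|\le\|\Psi_1^{1/2}\Delta\|$ by Assumption~\ref{a1}. In
both cases, then, $d_k^\top\Psi_1d_k$ is at most the left side of the
triggering test. At each instant the test either fails or causes an
update that makes $d_k=0$. Hence
$d_k^\top\Psi_1d_k\le x_k^\top\Psi_2x_k+v$ for all $k$, and \eqref{wts}
gives $\sigma V(d_k)\le\frac\beta2V(x_k)+v/\mu$. By \eqref{diss},
\[
V(x_{k+1}-w_k)\le\kappa^2V(x_k)+v/\mu.
\]
Since $\sqrt V$ is a norm,
\[
\sqrt{V(x_{k+1})}\le\kappa\sqrt{V(x_k)}+\sqrt{V(w_k)}+\sqrt{v/\mu}.
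\]
Iterating and passing to Euclidean norms proves \eqref{strong}.
\end{IEEEproof}

\begin{remark}
Condition \eqref{wts} costs nothing in feasibility. Its second half
follows from $\Omega_{11}\prec0$. Its first half is met by enlarging
$\Psi_1$, which preserves \eqref{Om} but may cause more transmissions.
The test in case (b) uses only known quantities.
\end{remark}

\subsection{Application to Reference Tracking}

Let $y_k=C(p_k)x_k+D(p_k)u_k$ with $C,D$ affine, and add the integrator
$\chi_{k+1}=\chi_k+y_k-r_k$ for a reference $r_k$. The state
$\Col(x_k,\chi_k)$ obeys \eqref{plant} with matrices and disturbance
\[
\begin{bmatrix}A(p)&0\\C(p)&I\end{bmatrix},\qquad
\begin{bmatrix}B(p)\\D(p)\end{bmatrix},\qquad
\begin{bmatrix}\omega_k\\-r_k\end{bmatrix}.
\]
Theorems~\ref{t1}--\ref{t4} therefore apply whenever their hypotheses
hold for the augmented data. This gives \cite[Thms.~5--8]{Ma}, where in
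the event-triggered statements the input again includes the
sampling-induced term.

\section{Illustrative Examples}\label{s4}

\begin{example}\label{ex1}
We satisfy all hypotheses of \cite[Thms.~3 and 4]{Ma} and exhibit an
unbounded solution with $\omega\equiv\tilde\omega\equiv0$. Take
$n=m=\ell=1$, $\mathbb P=[-1,1]$, and $x_{k+1}=2x_k+u_k+\omega_k$.

\emph{Data.} Run a noise-free experiment with $T=8$ and $x_0=0$. Let
$u_2=u_5=1$, with all other inputs zero, and let $p_j=0$ for $j\le4$ and
$p_j=1$ for $j\ge5$. Assumption~\ref{a1} holds for every $\delta>0$. The
columns $j=2,3,5,6$ of $G$ are
\[
(0,0,1,0),\quad(1,0,0,0),\quad(4,4,1,1),\quad(9,9,0,0),
\]
so $G$ has full row rank. The depth-three Hankel matrix of
$\Col(u_j,p_ju_j)$ is invertible: its six columns place $(1,0)$ or
$(1,1)$ in one of the three block rows. Let $\theta>0$ be its least
singular value. The excitation hypothesis \cite[Lem.~1]{Ma} asks for
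$T\ge5$ and $\theta>\sqrt3c_\omega\delta/\rho$, with positive constants
$c_\omega,\rho$ independent of $\delta$. It holds for small $\delta$.

\emph{Certificates.} Choose $f_0,f_1$ with $Gf_0=\Col(1,0,-2,0)$ and
$Gf_1=\Col(0,1,0,-2)$. As $X_+=[2,0,1,0]G$, we have $X_+f_0=X_+f_1=0$.
Set
\begin{gather*}
P=1,\quad Z_0=-2,\quad\bar Z=0,\quad\beta=\tfrac12,\quad\sigma=2,\\
\mathcal F=[f_0,f_1,0],\quad
F_Q=\begin{bmatrix}f_0&f_1\\0&0\end{bmatrix},\quad
\Xi=\tfrac14\Blk(I,-I).
\end{gather*}
Then $K=-2$, and \eqref{eq} holds, as does the equivalent equality
\cite[Eq.~(24)]{Ma}. Since $S(p)=(1-p^2)I/4$, \eqref{multb} holds. For
$\delta=0$, the right side of \eqref{multa} minus the left side,
evaluated at $\Col(s,\eta)$, is
\begin{multline*}
\tfrac34\eta_1^2+2\eta_1\eta_4+\tfrac74\eta_4^2
+\tfrac74\eta_2^2+2\eta_2\eta_3+\tfrac34\eta_3^2+\tfrac14\|s\|^2\\
+(\varepsilon-\tfrac14)\|\eta_5\|^2+2\eta_5^\top(f_0\eta_1+f_1s_1).
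\end{multline*}
The first line is positive definite in $(s,\eta_1,\dots,\eta_4)$, because
$\frac34\cdot\frac74>1$. Hence the whole form is positive definite for
large $\varepsilon$.

Next take $\Psi_1=1$, $\Psi_2=8$, and $\mu=36$. The condition of
\cite[Thm.~4]{Ma} is \eqref{mult} built from $-\Omega$ in place of
$\Lambda$, with block sizes $n,n,T$. With a multiplier of the same form
and $\delta=0$, the corresponding quadratic form is
\[
\tfrac34(\eta_1^2+\eta_2^2)+\tfrac14\|s\|^2
+(\varepsilon_2-\tfrac14)\|\eta_3\|^2-2\eta_3^\top(f_0\eta_1+f_1s_1).
\]
It is positive definite for large $\varepsilon_2$. Fix such
$\varepsilon$ and $\varepsilon_2$. By continuity, both forms remain
positive definite for small $\delta>0$. The argument of
Theorem~\ref{t2} then gives \eqref{Om}.

\emph{Divergence.} Let $v>0$ be arbitrary, and start the closed loop from
$x_0=a$ with $0<8a^2<v$ and $\omega\equiv0$. Since $W=0$ and $G$ has full
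row rank, $\nu_k=\xi_k$ and $\tilde\omega_k=0$. While the input
$u_0=-2a$ is held,
\[
\nu_k^2=4(x_k-a)^2\le8x_k^2+8a^2<8x_k^2+v.
\]
Thus \eqref{trig} never fires, and $x_k=(2-2^k)a$ is unbounded. The loop
is not practically exponentially ISS with input $\omega$ or
$\tilde\omega$. This is consistent with \eqref{goal} and \eqref{main},
because $\zeta_k$ is unbounded too.
\end{example}

\begin{example}
Keep the preceding design, but raise $\Psi_1$ to $72$. Then \eqref{wts}
holds with $\mu=36$. Since $\tilde\omega=\omega$ here,
Theorem~\ref{t4}(a) gives
\[
|x_k|\le(3/4)^{k/2}|x_0|
+\frac{\|\omega\|_{[0,k-1]}+\sqrt v/6}{1-\sqrt3/2}
\]
for every initial state and disturbance.
\end{example}

\section{Conclusion}\label{s5}

Under the noise bound and synthesis conditions of \cite{Ma}, the
stability estimate proved there follows from evaluating the synthesis
matrix at one vector and summing a geometric series. Its input includes
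the sampling-induced term, which the original hypotheses do not suffice
to remove. Condition \eqref{wts} and a noise margin in the trigger remove
it when the data matrix has full row rank.

\end{document}
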